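# Attainable accuracy and error estimation in conjugate gradients with inexact preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-based error estimates in the preconditioned conjugate gradient method (PCG) are informative only while the error keeps decreasing. We determine how far it decreases in standard PCG when the preconditioner is applied with a relative error $\eta$ and all other operations are exact.

Let $\kappa$ be the condition number of the preconditioned matrix. For $\kappa\to\infty$ and $\eta\sqrt\kappa\le\ln^2\kappa$, the worst-case limit of the relative $A$-norm of the error is $\kappa^{-(1+o(1))/(2\eta\sqrt\kappa)}$, up to a factor of two. The proof also gives a guaranteed stopping criterion, for small $\eta$ and a known lower bound on the spectrum. For bounded, unbiased random errors of constant mean square that are sufficiently spread over directions, the method converges almost surely, but only algebraically. In the isotropic case we find the exact exponent, which does not depend on the spectrum.

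*Key words:* preconditioned conjugate gradient method, inexact preconditioning, attainable accuracy, error bounds, Gauss–Radau quadrature, stopping criteria.

*AMS subject classification:* 65F08, 65F10, 65G50.

## 1 Introduction

A preconditioner is seldom applied exactly. It may be evaluated in low precision, or by an inner iteration that is stopped early. This is often considered harmless, because the preconditioner only proposes search directions and the residuals remain consistent with the iterates. A user who prescribes a tolerance needs to know whether the tolerance will then be reached at all, and how to recognize that it has been.

We consider a system
$$Ax=b \tag{1.1}$$
with a real symmetric positive definite matrix $A$ of order $n$, and a symmetric positive definite preconditioner $M$. We assume that the extreme eigenvalues of $M^{-1}A$ have a ratio of at most $\kappa$.

Strakoš and Tichý [15] proved that the Hestenes–Stiefel identity [7] for the decrease of the squared $A$-norm of the error survives rounding errors in PCG, including those in the solves with $M$. The identity yields an error estimate if the error decreases appreciably during the next $d$ steps. They left the choice of $d$ and the stopping criterion open. An adaptive heuristic was later given in [10].

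For inexact preconditioning, convergence is guaranteed for the *flexible* variants of PCG, which use different recurrence coefficients [5, 13, 9]. The standard method has been observed to slow down or stall [9, 2]. The theory of slightly perturbed Lanczos recurrences [6, 4] requires the perturbations to be small compared with a negative power of the number of steps. Bake, Carson and Ma [1] give conditions under which some iterate of mixed precision PCG is accurate. Their bounds contain the index of that iterate, for which no a priori bound is given. We know of no earlier determination of the accuracy that standard PCG can guarantee.

Let $\eta$ bound the relative error of each application of $M^{-1}$, in the sense of (2.2) below. Let $W_k(\kappa,\eta)$ be the worst value of $\|x-x_k\|_A/\|x-x_0\|_A$ over all systems of all orders and all such errors. Our main result, Theorem 4.4, states that
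$$e^{-(1+o(1))\Lambda}\le W_k(\kappa,\eta)\le\frac1{\cosh((1-o(1))\Lambda)},\qquad \Lambda=\frac{\ln\min(\eta k,\sqrt\kappa)}{\eta\sqrt\kappa},\tag{1.2}$$
as $\min(\eta k,\sqrt\kappa)\to\infty$, uniformly for $\eta\sqrt\kappa\le\ln^2\kappa$. The value $k=\infty$ is included. Thus, well beyond $1/\eta$ steps the worst-case convergence is algebraic, and it ends after roughly $\sqrt\kappa/\eta$ steps. As $\kappa\to\infty$ and $\tau\to0$, the largest $\eta$ which guarantees the relative accuracy $\tau$ is
$$\eta_*\sim\frac{\ln\kappa}{2\sqrt\kappa\,\ln(1/\tau)}.\tag{1.3}$$

Unbiased errors behave differently. If they are bounded, atomless and isotropic with mean square $\sigma^2$, and $n\ge4$, then Theorem 5.1 gives, almost surely,
$$\|x-x_j\|_A=j^{-\frac{n-1}{2(n-3)\sigma^2}+o(1)}.$$

Section 2 collects the local properties of the recurrences. Section 3 justifies the Gauss–Radau upper bound and derives a convergence bound from it. Section 4 constructs a matching example and proves (1.2). Section 5 treats random errors and their effect on the delay $d$. Throughout, the application of the preconditioner is the only inexact operation.

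## 2 Fundamentals of inexact PCG

Given $x_0\ne x$, standard PCG sets $r_0=b-Ax_0$, $p_0=s_0$, and computes
$$\begin{aligned}&\gamma_j=\frac{(r_j,s_j)}{(p_j,Ap_j)},\qquad x_{j+1}=x_j+\gamma_jp_j,\qquad r_{j+1}=r_j-\gamma_jAp_j,\\ &\delta_{j+1}=\frac{(r_{j+1},s_{j+1})}{(r_j,s_j)},\qquad p_{j+1}=s_{j+1}+\delta_{j+1}p_j .\end{aligned}\tag{2.1}$$
It stops if a residual vanishes. The vector $s_j$ approximates $M^{-1}r_j$. As in [5], we measure its error by an angle. We require the angle in the $M$-inner product to be acute, with
$$\tan\angle_M(s_j,M^{-1}r_j)\le\eta .\tag{2.2}$$
No linearity or symmetry is assumed. Condition (2.2) holds with $\eta=\eta_0/\sqrt{1-\eta_0^2}$ if the relative error of $s_j$ in the $M$-norm is at most $\eta_0<1$. The same is true if $(M+\Delta M_j)s_j=r_j$ and $\|M^{-1/2}\Delta M_jM^{-1/2}\|\le\eta_0$; cf. [15, Lemma 4.1].

### 2.1 Normalization

Put $w_j=p_j/(r_j,s_j)$, a scaling familiar from the analysis of the Fletcher–Reeves method [17]. With $w_{-1}=0$,
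$$w_j=w_{j-1}+s_j/(r_j,s_j),\qquad x_{j+1}=x_j+w_j/(w_j,Aw_j).$$
The iterates therefore do not depend on the lengths of the $s_j$. After the usual change of variables and a scaling, we may assume that
$$M=I,\qquad \operatorname{spec}(A)\subset[1,\kappa],\qquad s_j=r_j+\xi_j,\quad \xi_j\perp r_j,\quad\|\xi_j\|\le\eta\|r_j\|.$$
Write
$$e_j=x-x_j,\quad E_j=\|e_j\|_A^2,\quad\rho_j=\|r_j\|^2,\quad m_j=\frac{E_j}{\rho_j},\quad D_j=\ln\frac{E_0}{E_j}.$$
Then $\|e_j\|^2\le E_j$ and $1/\kappa\le m_j\le1$. One iteration consists of three substeps,
$$\tilde w_j=w_{j-1}+\frac{r_j}{\rho_j},\qquad w_j=\tilde w_j+\frac{\xi_j}{\rho_j},\qquad r_{j+1}=r_j-\Delta_jAw_j,\tag{2.3}$$
where $\Delta_j=\gamma_j\rho_j=1/(w_j,Aw_j)$. Induction gives
$$(r_j,w_j)=1,\qquad(r_{j+1},w_j)=0,\qquad E_{j+1}=E_j-\Delta_j.\tag{2.4}$$
There is no breakdown, and the estimate studied in [15] satisfies exactly
$$\nu_{j,d}\equiv\sum_{i=j}^{j+d-1}\Delta_i=E_j-E_{j+d}.$$

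### 2.2 Two nearly conserved quantities

Define
$$N_j=E_j\|w_j\|^2-(e_j,w_j),\qquad Q_j=\rho_j(w_j,Aw_j)-(r_j,Aw_j),$$
with $N_{-1}=Q_{-1}=0$. Let $\tilde N_j$ and $\tilde Q_j$ be the same expressions with $\tilde w_j$ in place of $w_j$. Then
$$\tilde N_j=N_{j-1},\qquad\tilde Q_j=Q_{j-1}.\tag{2.5}$$
This is clear for $j=0$. For $j\ge1$, relations (2.3) and (2.4) give
$$\tilde N_j=E_j\|w_{j-1}\|^2-(e_j,w_{j-1})=N_{j-1},$$
$$\tilde Q_j=\rho_j(w_{j-1},A\tilde w_j)=(r_j,r_{j-1})/\Delta_{j-1}=Q_{j-1}.$$
Only the second substep changes these quantities. To measure the change, put
$$\varepsilon_j=\frac{\sqrt{E_j}\,\|\xi_j\|}{\rho_j}\le\eta\sqrt{m_j},\qquad\chi_k=\sum_{j<k}\varepsilon_j,\qquad g_j=\frac1{1+\eta(j+1)} .$$

LEMMA 2.1. *The number $Y_j=(Q_j/\kappa+1/4)^{1/2}$ is real. As long as the method has not terminated,*
$$|(\kappa\gamma_j)^{-1/2}-Y_j|\le\tfrac12,\qquad Y_j\le\tfrac12+\eta(j+1),\qquad g_j^2/\kappa\le\gamma_j\le1,\tag{2.6}$$
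$$\sqrt{E_j}\,\max(\|w_j\|,\|\tilde w_j\|)\le1+\chi_{j+1},\tag{2.7}$$
$$\frac{\chi_k}{1+\chi_k}\le\eta\sqrt{k(1+D_k)}.\tag{2.8}$$

PROOF. Completing squares,
$$\kappa Y_j^2=\Big\|\sqrt{\rho_j}\,w_j-\frac{r_j}{2\sqrt{\rho_j}}\Big\|_A^2+\frac14\Big(\kappa-\frac{(r_j,Ar_j)}{\rho_j}\Big),$$
$$N_j+\frac14=\Big\|\sqrt{E_j}\,w_j-\frac{e_j}{2\sqrt{E_j}}\Big\|^2+\frac14\Big(1-\frac{\|e_j\|^2}{E_j}\Big).\tag{2.9}$$
The last terms are nonnegative and independent of $w_j$. By the triangle inequality, the second substep increases $Y$ by at most $\eta$, and $(N+1/4)^{1/2}$ by at most $\varepsilon_j$. With (2.5), this proves the bound on $Y_j$ and (2.7).

Since $|(r_j,Aw_j)|\le(\kappa/\gamma_j)^{1/2}$, the number $Y_j^2$ lies between the two values $((\kappa\gamma_j)^{-1/2}\mp\frac12)^2$. Also $1/\gamma_j\ge\rho_j\|w_j\|^2\ge1$. This completes (2.6).

The numbers $u_j=(e_j,w_j)$ satisfy
$$u_j-u_{j-1}=m_j-\Delta_{j-1}\|w_{j-1}\|^2+(e_j,\xi_j)/\rho_j,\tag{2.10}$$
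where terms with index $-1$ vanish. Sum (2.10), and use (2.7) and $\Delta_j/E_j\le D_{j+1}-D_j$. This gives
$$\sum_{j<k}m_j\le(1+\chi_k)+(1+\chi_k)^2D_k+\chi_k\le(1+\chi_k)^2(1+D_k).$$
Now (2.8) follows from $\chi_k^2\le\eta^2k\sum_{j<k}m_j$. □

By (2.8), $\chi_k$ can remain small long after $\eta k$ has become large. This is the source of the factor $\ln\kappa$ in (1.3).

## 3 Error bounds for inexact PCG

### 3.1 The Gauss–Radau upper bound

For $\mu>0$ define
$$U_0=\infty,\qquad U_{j+1}=\Big(\frac1{U_j}+\frac\mu{\rho_j}\Big)^{-1}-\Delta_j.\tag{3.1}$$
In exact CG, (3.1) is a form of the Gauss–Radau recurrence [3, 11], and $E_j\le U_j$ for $\mu\le1$. The usual proof needs global orthogonality. We use instead a conserved quantity with a spectral parameter, similar in form to the integrals of the geodesic flow on an ellipsoid [12].

THEOREM 3.1. *Let $\chi_k\le\chi$, where $0<\chi<1/49$, and let $0<\mu\le1-7\sqrt\chi$. Then $E_j\le U_j$ for all $j\le k$ up to termination.*

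PROOF. The assertion does not involve $\xi_j$ for $j\ge k$, so we set these vectors to zero. By (2.7), $\Delta_j/E_j\ge1/(\kappa(1+\chi)^2)$ for all $j$. Hence this continued process converges, and $E_j=\sum_{i\ge j}\Delta_i$.

Put $z=1-\sqrt{40\chi}$, $K=1/(1-z)$ and $G=(A-zI)^{-1}$. Then $AG=I+zG$ and $\|AG\|\le K$. To the current pair $(r,w)$ assign
$$\alpha=(r,Gr),\quad\beta=\tfrac12+z(r,Gw),\quad\omega=(w,AGw),\quad J=\beta^2-z\alpha\omega .$$
Initially $\beta=1/2$ and $J=1/4$. We show that $J\ge1/8$ and $\beta>0$ throughout, so that $\beta\ge8^{-1/2}$.

*First substep.* Since $(r_j,w_{j-1})=0$, it maps
$$\beta\mapsto\beta+z\alpha/\rho_j,\qquad\omega\mapsto\omega+2\beta/\rho_j+z\alpha/\rho_j^2.$$
It preserves $J$ and increases $\beta/\alpha$ by $z/\rho_j$.

*Second substep.* We have $J=\frac14+z(r_j,Gw)-zq(w)$, with the quadratic form
$$q(w)=\alpha(w,AGw)-z(r_j,Gw)^2,\qquad0\le q(w)\le K^2E_j\|w\|^2.$$
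Moreover $\|Gr_j\|\le K\sqrt{E_j}$. By (2.7), $J$ changes by at most
$$\big(K+2(1+\chi)K^2\big)\varepsilon_j\le5K^2\varepsilon_j.$$
The sum of these changes is at most $5K^2\chi=1/8$. The number $\beta$ changes by at most $K\varepsilon_j$. It is therefore multiplied by a factor of at least $1-3K\varepsilon_j>0$.

*Third substep.* Let $\beta(t)=\beta-zt\omega$ and $\alpha(t)=\alpha-2t\beta+zt^2\omega$. By (2.4),
$$\alpha(t)=\|r_j-tAw_j\|_G^2+t-t^2/\Delta_j\ge0\qquad(0\le t\le\Delta_j).$$
The new values are $\alpha'=\alpha(\Delta_j)$ and $\beta'=\beta(\Delta_j)$. The identity $\beta(t)^2=J+z\omega\alpha(t)$ shows that $J$ is preserved. It also shows that $\beta(t)$ does not vanish on $[0,\Delta_j]$, so $\beta'>0$. Finally,
$$\frac\alpha\beta-\frac{\alpha'}{\beta'}=\Delta_j+\frac{\Delta_jJ}{\beta\beta'}\ge\Delta_j.\tag{3.2}$$

Let $F_j$ and $F_j^+$ be the values of $\alpha/\beta$ at $(r_j,w_{j-1})$ and at $(r_j,w_j)$. Put $c_j=\prod_{i\ge j}(1-3K\varepsilon_i)\le1$. Then
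$$zc_j\ge z(1-3K\chi)\ge1-7\sqrt\chi\ge\mu.$$
We claim that $U_j\ge F_j/c_j$. This holds for $j=0$. If it holds for $j$, then
$$\frac1{U_j}+\frac\mu{\rho_j}\le c_j\Big(\frac1{F_j}+\frac z{\rho_j}\Big)\le\frac{c_{j+1}}{F_j^+},$$
and (3.2) gives $U_{j+1}\ge(F_j^+-\Delta_j)/c_{j+1}\ge F_{j+1}/c_{j+1}$.

Thus all $U_j$ are nonnegative, and they are positive before termination. Since $U_{j+1}\le U_j-\Delta_j$, we obtain $U_j\ge\sum_{i\ge j}\Delta_i=E_j$. □

### 3.2 A stopping criterion

The unknown $\chi_k$ can be eliminated.

COROLLARY 3.2. *Let $0<\tau<1$, and suppose that $t\equiv\eta\sqrt{k(1+2\ln(1/\tau))}$ lies in $(0,1/50)$. Take $\mu=1-7\sqrt{t/(1-t)}$. If*
$$U_j\le\tau^2(U_j+\nu_{0,j})$$
*for some $1\le j\le k$, then $\|e_j\|_A\le\tau\|e_0\|_A$.*

PROOF. Otherwise $D_j<2\ln(1/\tau)$, and (2.8) gives $\chi_j\le t/(1-t)<1/49$. Theorem 3.1 then yields
$$\frac{E_j}{E_0}=\frac{E_j}{E_j+\nu_{0,j}}\le\frac{U_j}{U_j+\nu_{0,j}}\le\tau^2,$$
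a contradiction. □

In the original variables, $\mu$ is multiplied by a lower bound on the spectrum of $M^{-1}A$. The proofs allow $\mu/\rho_j$ to be replaced by any smaller positive number. If the relative error of $s_j$ in the $M$-norm is at most $\eta_0$, one may use the computable value $(1-\eta_0)\mu/(r_j,s_j)$.

### 3.3 A convergence bound

LEMMA 3.3. *If $0<E_j\le U_j$ for $j\le k$, then*
$$\frac{\|e_0\|_A}{\|e_k\|_A}\ge\cosh\Big(\frac12\sum_{j<k}\operatorname{arsinh}\big(2g_j\sqrt{\mu/\kappa}\,\big)\Big).\tag{3.3}$$

PROOF. Put $\Phi_j=\nu_{0,j}/U_j$, so that $\Phi_0=0$. Fix $j$ and abbreviate $\nu=\nu_{0,j}$, $q=1/U_j$ and $q_+=q+\mu/\rho_j$. Then
$$\begin{aligned}\Phi_{j+1}&=\frac{(\nu+\Delta_j)q_+}{1-\Delta_jq_+}\ge(\nu+\Delta_j)q_++\nu\Delta_jq_+^2\\&\ge\Phi_j+\Big[\frac{\nu\mu}{\rho_j}+\Delta_jq(1+\Phi_j)\Big]+\mu\gamma_j(1+2\Phi_j)\\&\ge\Phi_j+2\sqrt{\mu\gamma_j\Phi_j(1+\Phi_j)}+\mu\gamma_j(1+2\Phi_j).\end{aligned}$$
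If $\Phi_j=\sinh^2t$ with $t\ge0$, then
$$\sinh^2(t+h)=\Phi_j+\sqrt{\Phi_j(1+\Phi_j)}\,\sinh2h+(1+2\Phi_j)\sinh^2h .$$
Choose $h$ with $\sinh2h=2\sqrt{\mu\gamma_j}$. Then $\sinh^2h\le\mu\gamma_j$, so $\operatorname{arsinh}\sqrt{\Phi_j}$ increases by at least $h$ in this step. It remains to use (2.6) and $E_0/E_k\ge1+\Phi_k$. □

## 4 Worst-case analysis

We now show that (3.3) is asymptotically attained, and that little progress is made after its range of validity ends. The perturbation is a fixed rotation of every residual. The argument has three steps.

- The residuals acquire a substantial component near the upper end of the spectrum.
- This forces $\gamma_j$ close to its lower bound in (2.6), and prevents $\rho_j$ from increasing quickly.
- The residual polynomial then grows slowly on the negative axis, and so cannot be small on most of the spectrum.

Fix $0<\theta\le1/10$ and put
$$h=\theta^{1/4},\qquad a=h^2\kappa,\qquad\kappa_1=(1-\theta)^2\kappa.$$
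We assume that $0<\eta\le\kappa^{-1/2}\ln^2\kappa$ and that $\kappa$ is large in terms of $\theta$. In particular, $\eta$ is small. Positive constants $c,C,s_1,s_2$ depend only on $\theta$. Constants in $O(\cdot)$ are absolute in this section.

### 4.1 The example

We first work in the complex space $L^2(1,\kappa)$, with the Hermitian product $u^*v$. We regard it as a real Hilbert space with $(u,v)=\operatorname{Re}u^*v$. Section 2 applies without change, and we pass to a finite matrix in Subsection 4.4.

Let $A$ be multiplication by $\lambda$, and take
$$\xi_j=\mathrm i\eta r_j,\qquad r_0(\lambda)=\sqrt{\lambda f(\lambda)},\qquad f(\lambda)=\frac1{\pi\sqrt{\lambda-1}}\Big(\frac1\lambda-\frac1{\lambda+a}\Big).$$
Then (2.2) holds, and $E_0=\int_1^\kappa f\to1$ as $\kappa\to\infty$.

By (2.3), $\operatorname{Im}r_{j+1}^*w_j=\eta(j+1)$. On the other hand, $|r_{j+1}^*w_j|^2\le E_{j+1}/\Delta_j$. Hence the process never terminates, and for $l\ge1$
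$$D_\infty-D_l\le\sum_{j\ge l}\frac{\Delta_j}{E_{j+1}}\le\frac1{\eta^2l}.\tag{4.1}$$
This argument holds for any Hermitian positive definite $A$ and any $r_0\ne0$.

We have $r_j=R_j((1+\mathrm i\eta)A)r_0$, where the real polynomials $R_j$ are given by
$$R_0=1,\quad\Omega_{-1}=0,\quad\Omega_j(t)=\Omega_{j-1}(t)+tR_j(t)/\rho_j,\quad R_{j+1}=R_j-\Delta_j\Omega_j.\tag{4.2}$$
The polynomials $P_j=(-1)^j(\rho_0/\rho_j)^{1/2}R_j$ satisfy the three-term recurrence of a Jacobi matrix. Its diagonal entries are $1/\gamma_0$ and $1/\gamma_j+\delta_j/\gamma_{j-1}$ for $j\ge1$. Its off-diagonal entries are $\beta_{j+1}=\sqrt{\delta_{j+1}}/\gamma_j$.

The leading block $\mathcal J_l$ of order $l$ has the positive pivots $1/\gamma_j$. Its eigenvalues, which are the zeros of $R_l$, are therefore real and positive. Also $R_l(0)=1$. Finally, (2.3) gives
$$\sqrt{\delta_{j+1}}\le1+\sqrt{\kappa\gamma_j}.\tag{4.3}$$

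### 4.2 The coefficients

Let $\Pi$ denote restriction to $[\kappa_1,\kappa]$, and put
$$\pi_j=\frac{\|\Pi r_j\|^2}{\rho_j},\quad b_j=\Delta_j\|\Pi w_j\|_A^2,\quad T_j=\sum_{i\le j}\pi_i,\quad S_j=\sum_{i\le j}b_i .$$
Both $\pi_j$ and $b_j$ lie in $[0,1]$. From (2.3),
$$(\Pi r_j)^*w_j=(1+\mathrm i\eta)T_j-S_{j-1}.$$
The Cauchy–Schwarz inequality therefore gives
$$\sqrt{\kappa_1\gamma_j}\;|(1+\mathrm i\eta)T_j-S_{j-1}|\le\sqrt{\pi_jb_j}.\tag{4.4}$$

LEMMA 4.1. *For $j\ge1$,*
$$\eta T_j\ge c\min(\eta j,1)^2,\qquad\kappa\gamma_j\le C\min(\eta j,1)^{-4}.$$

PROOF. We compare two solutions of the three-term recurrence through their Wronskian, as in subordinacy theory [8]. Let $1\le l\le1/\eta$. By (2.6) and (4.3), $\beta_{j+1}\le6\kappa$ for $j<l$.

For $t=(1+\mathrm i\eta)\lambda$, let $\psi=(\psi_0,\dots,\psi_{l-1})^T$ be the first column of $(\mathcal J_l-tI)^{-1}$, and set $\psi_l=0$. The recurrence gives
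$$\beta_{j+1}\big(P_j(t)\psi_{j+1}-P_{j+1}(t)\psi_j\big)=1\qquad(0\le j<l).$$
Divide by $\beta_{j+1}$, sum, and apply the Cauchy–Schwarz inequality. This yields
$$\sum_{j\le l}|P_j(t)|^2\ge\frac{l^2}{144\,\kappa^2\|\psi\|^2}.$$

The number $\|\psi\|^2$ is a convex combination of the values $|\zeta-t|^{-2}$, where $\zeta$ runs through the eigenvalues of $\mathcal J_l$. Hence
$$\int_{\kappa_1}^\kappa\|\psi\|^2d\lambda\le\frac\pi{\eta\kappa_1},\qquad\text{and so}\qquad\int_{\kappa_1}^\kappa\|\psi\|^{-2}d\lambda\ge c\,\eta\kappa^3 .$$
Since $\rho_0\le\sqrt\kappa$, we have $r_0(\lambda)^2/\rho_0\ge c/\kappa$. Therefore
$$T_l=\int_{\kappa_1}^\kappa\sum_{j\le l}|P_j(t)|^2\,\frac{r_0(\lambda)^2}{\rho_0}\,d\lambda\ge c\,\eta l^2.$$
The first assertion follows because $T_j$ is nondecreasing. By (4.4), $\sqrt{\kappa_1\gamma_j}\,\eta T_j\le1$, which gives the second. □

LEMMA 4.2. *There is $s_2\ge1/\theta$ such that, whenever $\eta j\ge s_2$,*
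$$\kappa\gamma_j\le\frac{g_j^2}{(1-3\theta)^2},\qquad\delta_{j+1}\le1+\kappa\gamma_j\Big(1+\frac{4\sqrt\theta}{g_j}\Big).\tag{4.5}$$

PROOF. Write $r_j^*Aw_j=X_j+\mathrm iV_j$ and $\alpha_j=(r_j,Ar_j)/\rho_j\le\kappa$. Set $V_{-1}=0$ and $Y_{-1}=1/2$. Relations (2.3) and (2.5) give
$$V_j-V_{j-1}=\eta\alpha_j,\qquad\kappa(Y_j^2-Y_{j-1}^2)=\eta(V_j+V_{j-1}).\tag{4.6}$$
By the Cauchy–Schwarz inequality, $X_j^2+V_j^2\le\alpha_j/\gamma_j=\alpha_j(Q_j+X_j)$. Hence
$$(X_j-\alpha_j/2)^2+V_j^2\le\alpha_j\kappa Y_j^2.\tag{4.7}$$
It follows that
$$V_j^2-V_{j-1}^2=\alpha_j\kappa(Y_j^2-Y_{j-1}^2)\ge\frac{V_j^2}{Y_j^2}(Y_j^2-Y_{j-1}^2).$$
Thus $\varphi_j=V_j/(\kappa Y_j)$ is nondecreasing and at most one. By (4.6),
$$\eta\varphi_{j-1}\le Y_j-Y_{j-1}\le\eta\varphi_j.\tag{4.8}$$

We show that $\varphi_j$ soon exceeds $1-2\theta$. For $T,S\ge0$,
$$|(1+\mathrm i\eta)T-S|\ge\frac{\eta(T+S)}{\sqrt{4+\eta^2}}.$$
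Put $\Sigma_j=T_j+S_j$. Combining this inequality with (4.4) and $\pi_j+b_j\ge2\sqrt{\pi_jb_j}$, we get
$$\Sigma_j\ge\big(1+(1-\eta)\eta\sqrt{\kappa_1\gamma_j}\,\big)\Sigma_{j-1}.\tag{4.9}$$

Let $l>l_0=\lfloor1/\eta\rfloor$, and suppose that $\varphi_l\le1-2\theta$. By (4.8) and (2.6),
$$\sqrt{\kappa_1\gamma_j}\ge\frac{1-\theta}{1+(1-2\theta)\eta(j+1)}\qquad(j\le l).$$
Since $\eta$ is small, (4.9) yields
$$\ln(\Sigma_l/\Sigma_{l_0})\ge(1+\theta/2)\ln(\eta l)-C.$$
But $\Sigma_l\le2(l+1)$, and $\Sigma_{l_0}\ge c/\eta$ by Lemma 4.1. The left side is therefore at most $\ln(\eta l)+C$. Consequently $\eta l\le s_1$ for some constant $s_1\ge1$.

For $\eta j>s_1$ we now have $\varphi_j>1-2\theta$, and (4.8) gives
$$Y_j\ge(1-2\theta)(\eta j-s_1-1).$$
With (2.6), this proves the first inequality in (4.5) for sufficiently large $s_2$.

By (4.7), $-X_j\le\kappa Y_j(1-\varphi_j^2)^{1/2}\le2\sqrt\theta\,\kappa/g_j$. The second inequality follows from
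$$\delta_{j+1}=1-2\gamma_jX_j+\gamma_j\Delta_j\|Aw_j\|^2\le1-2\gamma_jX_j+\kappa\gamma_j.\qquad\square$$

### 4.3 The residual polynomial

LEMMA 4.3. *For every $l\ge1$,*
$$\frac{D_l}2\le\frac{(1+O(h))\ln(1+\eta l)+C}{\eta\sqrt\kappa}.\tag{4.10}$$

PROOF. We first bound $R_l(-a)$. At $t=-a$, recurrence (4.2) gives $R_j>0$ and $\Omega_j<0$. Put
$$c_j=\rho_jhg_j/a,\qquad L_j=R_j+c_j|\Omega_{j-1}|,\qquad L_0=1.$$
Then
$$R_{j+1}+c_j|\Omega_j|=(1+hg_j+a\gamma_j)R_j+\Big(1+\frac{h\kappa\gamma_j}{g_j}\Big)c_j|\Omega_{j-1}|.$$
We have $g_j\le\kappa\gamma_j/g_j$, $a\le\kappa$ and $c_{j+1}/c_j\le\delta_{j+1}$. Hence
$$\frac{L_{j+1}}{L_j}\le\Big(1+\frac{h\kappa\gamma_j}{g_j}+\kappa\gamma_j\Big)\max(1,\delta_{j+1}).$$

For $\eta j<s_2$, this ratio is at most $C(1+\kappa\gamma_j)^2$, by (4.3). By Lemma 4.1, the logarithms of these ratios with $j\ge1$ sum to at most $C/\eta$. The term $j=0$ contributes at most $C\ln\kappa\le C/\eta$.

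For $\eta j\ge s_2$ we have $g_j\le\theta=h^4$, and (4.5) gives
$$\ln(L_{j+1}/L_j)\le(h+O(h^2))\,g_j.$$
Since $\sum_{j<l}g_j\le\eta^{-1}\ln(1+\eta l)$, we conclude that
$$\ln R_l(-a)\le\ln L_l\le\frac{(h+O(h^2))\ln(1+\eta l)+C}\eta.\tag{4.11}$$

Next we transfer this bound to the spectrum. For $\zeta>0$, $y\ge0$ and $p=\sqrt{1+y}$, the substitution $\lambda=1+v^2$ and the Poisson formula give
$$\int_1^\infty\frac{p\,\ln|1-\lambda/\zeta|}{\pi\sqrt{\lambda-1}\,(\lambda+y)}\,d\lambda=\ln\Big(1+\frac y\zeta\Big)+\ln\frac{p+\sqrt{(1-\zeta)_+}}{p-\sqrt{(1-\zeta)_+}}.$$
The last term is nonnegative and nonincreasing in $p$. Using $y=0$ and $y=a$, we find
$$\int_1^\infty f(\lambda)\ln|1-\lambda/\zeta|\,d\lambda\ge-a^{-1/2}\ln(1+a/\zeta).$$
For $\lambda\ge\kappa\ge a$ we have $\ln|1-\lambda/\zeta|\le(\lambda/a)\ln(1+a/\zeta)$. Moreover,
$$\int_\kappa^\infty\frac\lambda a\,f(\lambda)\,d\lambda\le\frac2{\pi\sqrt{\kappa-1}}\le\kappa^{-1/2}.$$
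Subtract the integral over $(\kappa,\infty)$ and sum over the zeros $\zeta$ of $R_l$. This gives
$$\int_1^\kappa f\ln|R_l|\,d\lambda\ge-\frac{1+h}{h\sqrt\kappa}\,\ln R_l(-a).$$

Since the zeros are real, $|R_l((1+\mathrm i\eta)\lambda)|\ge|R_l(\lambda)|$. Thus $E_l\ge\int_1^\kappa R_l^2f$. Jensen's inequality for the probability density $f/E_0$ gives
$$\frac{D_l}2\le\frac{1+h}{E_0h\sqrt\kappa}\,\ln R_l(-a).$$
For large $\kappa$ we have $1/E_0\le1+h$, and (4.11) proves (4.10). □

### 4.4 Worst-case analysis – conclusions

Recall that $W_k(\kappa,\eta)$ is the supremum of $\|e_k\|_A/\|e_0\|_A$ over all orders, all data with $\kappa(M^{-1}A)\le\kappa$, and all runs of (2.1) satisfying (2.2). For $k=\infty$ we take the limit of this ratio in each run. Put
$$s=\min(\eta k,\sqrt\kappa),\qquad\Lambda=\frac{\ln s}{\eta\sqrt\kappa}.$$
Note that $s\to\infty$ forces $\kappa\to\infty$.

*Lower bound.* Let $l=\min(k,\lceil\sqrt\kappa/\eta\rceil)$. Replace the measure $f\,d\lambda$ on $[1,\kappa]$ by its Gauss rule with $l+1$ nodes. For $j\le l$, the numbers $E_j$ and $\rho_j$ are integrals of polynomials of degree at most $2l+1$. The same holds for $1/\Delta_j$ with $j<l$. By induction, all these numbers are unchanged.

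We obtain a real system of order $2(l+1)$ which satisfies (4.10) at step $l$. If $k>l$, then (4.1) shows that the remaining steps add at most $1/(\eta\sqrt\kappa)$ to $D_l$. Thus
$$D_k/2\le\big(1+O(h)+C/\ln s\big)\Lambda .$$
The factor is arbitrarily close to one if we first choose $\theta$ small and then $s$ large.

*Upper bound.* Consider any run, and let
$$l=\min\big(k,\lfloor\sqrt\kappa/(\eta\ln^4\kappa)\rfloor\big).$$
If the method has terminated by step $l$, or if $D_l>2\Lambda$, then the relative error is at most $e^{-\Lambda}\le1/\cosh\Lambda$. Otherwise
$$\eta^2l(1+D_l)\le\frac{\eta\sqrt\kappa+\ln\kappa}{\ln^4\kappa}\le\frac2{\ln^2\kappa}.$$
By (2.8), Theorem 3.1 applies with $\mu=1-O((\ln\kappa)^{-1/2})$. Furthermore,
$$\sum_{j<l}g_j\ge\frac1\eta\ln\frac{1+\eta(l+1)}{1+\eta}\ge\frac1\eta\ln\frac{\min(\eta k,\sqrt\kappa/\ln^4\kappa)}2\ge(1-o(1))\frac{\ln s}\eta .$$
The arguments of $\operatorname{arsinh}$ in (3.3) are at most $2/\sqrt\kappa$. Hence the argument of $\cosh$ at step $l$ is at least $(1-o(1))\Lambda$, uniformly as $s\to\infty$. Since $E_k\le E_l$, we have proved our main result.

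THEOREM 4.4. *For every $\epsilon\in(0,1)$ there is $s_0$ with the following property. Let $0<\eta\le\kappa^{-1/2}\ln^2\kappa$, let $k\in\mathbb N\cup\{\infty\}$, and suppose that $s=\min(\eta k,\sqrt\kappa)\ge s_0$. Then*
$$e^{-(1+\epsilon)\Lambda}\le W_k(\kappa,\eta)\le\frac1{\cosh((1-\epsilon)\Lambda)},\qquad\Lambda=\frac{\ln s}{\eta\sqrt\kappa}.$$
*The lower bound holds already for a fixed linear perturbation of the preconditioner. In particular, for $\sqrt\kappa\ge s_0$,*
$$\kappa^{-\frac{1+\epsilon}{2\eta\sqrt\kappa}}\le W_\infty(\kappa,\eta)\le2\,\kappa^{-\frac{1-\epsilon}{2\eta\sqrt\kappa}}.$$

The function $W_\infty$ is nondecreasing in $\eta$. Therefore $\eta_*=\sup\{\eta:W_\infty(\kappa,\eta)\le\tau\}$ satisfies (1.3) as $\kappa\to\infty$ and $\tau\to0$, with no relation required between the two limits. Monotonicity also covers larger $\eta$. If $\kappa\to\infty$ and $\eta\sqrt\kappa/\ln\kappa\to\infty$, then $W_\infty\to1$, so no fixed reduction of the error can be guaranteed.

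The perturbation in the example is nonsymmetric. By [9, Lemma 2.3], the same vectors $s_j$ are also produced by symmetric positive definite preconditioners which vary with $j$ and have condition number $1+O(\eta)$ relative to $M$.

In the example, (4.1) gives $\nu_{j,d}/E_j\le1/(\eta^2j)$ for every $d$. No choice of the delay then keeps the lower bound $\nu_{j,d}$ tight.

## 5 Random errors

We now fix a system of order $n$ and write $\xi_j=\|r_j\|\zeta_j$, where $\zeta_j\perp r_j$ is random. Let $\mathbb E_j$ denote expectation conditional on $\zeta_0,\dots,\zeta_{j-1}$. We assume that, for constants $\eta$, $\sigma>0$ and $c<1/2$,
$$\|\zeta_j\|\le\eta,\qquad\mathbb E_j\zeta_j=0,\qquad\mathbb E_j\|\zeta_j\|^2=\sigma^2,\qquad\mathbb E_j\zeta_j\zeta_j^T\preceq c\,\sigma^2I.\tag{5.1}$$
We also assume that the conditional laws have no atoms. Termination at step $j+1$ requires $w_j=e_j/E_j$, so it has probability zero.

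We call the errors *isotropic* if the conditional covariance is a multiple of the orthogonal projector onto $r_j^\perp$. Then $c=1/(n-1)$, which is admissible for $n\ge4$. In this section, constants may depend on $\kappa$ and on the constants in (5.1).

### 5.1 Growth of $N_j$

Let $Z_j=N_j+R$ with a large constant $R\ge1$, and put
$$a_j=m_j/Z_{j-1},\qquad H_j=\sum_{i\le j}a_i,\qquad v_j=\sqrt{E_j}\,\tilde w_j-\frac{e_j}{2\sqrt{E_j}}.$$
These quantities are determined before $\zeta_j$ is drawn. By (2.5) and (2.9),
$$N_{j-1}\le\|v_j\|^2\le N_{j-1}+\tfrac14,$$
$$X_j\equiv\frac{Z_j}{Z_{j-1}}-1=\frac{2\sqrt{m_j}\,(v_j,\zeta_j)+m_j\|\zeta_j\|^2}{Z_{j-1}}=O(Z_{j-1}^{-1/2}).$$
For large $R$, Taylor's formula gives
$$\mathbb E_j\ln(1+X_j)=a_j\big[\sigma^2(1-2c_j)+O(Z_{j-1}^{-1/2})\big],\qquad c_j=\frac{\mathbb E_j(v_j,\zeta_j)^2}{\sigma^2Z_{j-1}}\in[0,c].$$
We take $R$ so large that the bracket is at least $\sigma^2(1-2c)/2$. The conditional variance of $\ln(1+X_j)$ is $O(a_j)$.

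We use the following standard fact [16, §§12.13–12.14]. Almost surely, a square integrable martingale whose increments have conditional variances $O(a_j)$ converges if $H_\infty<\infty$, and is $o(H_j)$ if $H_\infty=\infty$.

If $H_\infty$ were finite, $\ln Z_j$ would therefore be bounded. Then $a_j$ would be bounded away from zero, a contradiction. Hence, almost surely, $H_j\to\infty$, $Z_j\to\infty$, and
$$\ln Z_j=\sigma^2\sum_{i\le j}(1-2c_i)a_i+o(H_j).\tag{5.2}$$
In the isotropic case $c_j\to1/(n-1)$, because $(v_j,r_j)^2/\rho_j=m_j/4$ is bounded.

Suppose that $t>\limsup(\ln Z_j)/H_j$. Then eventually $a_{j+1}\ge e^{-tH_j}$, so the increments of $e^{tH_j}$ are at least $t$. Similarly, if $0<t<\liminf(\ln Z_j)/H_j$, the increments of $e^{tH_j}$ are bounded above. By (5.2), all limit points of $H_j/\ln j$ therefore lie in
$$\Big[\frac1{\sigma^2},\ \frac1{(1-2c)\sigma^2}\Big].\tag{5.3}$$
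In the isotropic case, $H_j/\ln j$ converges to the right endpoint.

### 5.2 Decrease of the error

It remains to show that $D_j/H_j\to1$. By (2.9), $u_j=(e_j,w_j)=O(\sqrt{Z_j})$. Hence
$$E_j\|w_j\|^2=N_j+u_j=(1+o(1))Z_j.$$
Since $\Delta_j\|w_j\|^2\le1$, it follows that
$$\frac{\Delta_j}{E_j}\to0,\qquad\frac{\Delta_j\|w_j\|^2}{Z_j}=(1+o(1))(D_{j+1}-D_j).\tag{5.4}$$

The three terms on the right of (2.10) are bounded. Therefore
$$\frac{u_j}{Z_j}-\frac{u_{j-1}}{Z_{j-1}}=\frac{u_j-u_{j-1}-u_{j-1}X_j}{Z_{j-1}}+O(Z_{j-1}^{-3/2}).$$
This increment is $O(a_j)$. By (2.10) and (5.1), its conditional mean is
$$a_j-\frac{\Delta_{j-1}\|w_{j-1}\|^2}{Z_{j-1}}+O(Z_{j-1}^{-3/2}).$$
The sequence $u_j/Z_j$ is bounded, and its martingale part is $o(H_j)$. Summing and using (5.4), we obtain $D_j=(1+o(1))H_j$. Together with (5.3), this proves the following theorem.

THEOREM 5.1. *Let the errors satisfy (5.1) with $c<1/2$, and let their conditional laws be atomless. Then, almost surely,*
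$$\frac1{2\sigma^2}\le\liminf_{j\to\infty}\frac{\ln(1/\|e_j\|_A)}{\ln j}\le\limsup_{j\to\infty}\frac{\ln(1/\|e_j\|_A)}{\ln j}\le\frac1{2(1-2c)\sigma^2}.$$
*If the errors are isotropic and $n\ge4$, the limit exists and equals $(n-1)/(2(n-3)\sigma^2)$, for every $A$, $M$, $b$ and $x_0\ne x$.*

COROLLARY 5.2. *Under the same assumptions, almost surely, $\nu_{j,d}/E_j\to0$ for every fixed $d$. If delays $d_j$ achieve $\nu_{j,d_j}\ge\vartheta E_j$ for all large $j$, where $0<\vartheta<1$, then*
$$\limsup_{j\to\infty}\frac{d_j}j\ge(1-\vartheta)^{-(1-2c)\sigma^2}-1.$$

PROOF. The first assertion follows from (5.4). For the second, suppose that $d_j\le tj$ for all large $j$. Along the sequence generated by $j\mapsto j+d_j$, each step increases $D_j$ by at least $-\ln(1-\vartheta)$, and $\ln j$ by at most $\ln(1+t)$. Theorem 5.1 gives
$$\frac{-\ln(1-\vartheta)}{\ln(1+t)}\le\frac1{(1-2c)\sigma^2}.\qquad\square$$

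## 6 Conclusions

Inexact preconditioning leaves the Hestenes–Stiefel identity intact, but it can limit the accuracy of standard PCG even though the updated and true residuals agree exactly. For large $\kappa$, Theorem 4.4 determines the worst-case limit, including the constant in the exponent, and (1.3) gives the corresponding inner tolerance. Under the random model (5.1) there is no such limit. Convergence is then algebraic, and a delay of order $o(j)$ cannot keep the error estimate tight. Within its range, Corollary 3.2 gives a stopping criterion that needs no assumption on the future decrease of the error.

The worst-case law is asymptotic, and the order of our example grows with $\sqrt\kappa/\eta$. We have not determined $W_\infty$ for fixed $\kappa$ or fixed $n$, and we have not included rounding errors in the remaining operations.
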